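\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Counterexample}[Theorem]{Counterexample}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\GG}{\mathcal G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
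\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\im}{Im}

\title{\bf Constant Rank and Metric Subregularity\\ Beyond a Single Second-Order Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.}
Chieu, Trang and Yen [arXiv:2604.00365] proved that the constant rank constraint qualification (CRCQ) and the metric subregularity constraint qualification (MSCQ) are equivalent for an affine constraint over one second-order cone. They asked what happens for semidefinite and other reducible cones. We extend their theorem and answer their question. First, we show that the facial constant rank property for strictly feasible affine constraints strongly restricts the geometry of the cone. Then we prove that MSCQ is equivalent to a restricted form of CRCQ for every continuously differentiable convex constraint over every amenable cone. This covers all products of second-order and semidefinite cones and all hyperbolicity cones, and it contains the original theorem. Finally, we determine when the restriction is unnecessary: a proper, facially exposed, reducible cone admits reductions for which CRCQ and MSCQ agree on all affine constraints if and only if it is polyhedral, smooth, or three-dimensional.}
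\end{quote}

\section{Introduction}

In nonlinear programming, Janin's constant rank constraint qualification (CRCQ) \cite{J84} is a standard way of handling dependent constraints. It holds for all linear systems. It also implies a local Lipschitz error bound, known as the metric subregularity constraint qualification (MSCQ). The same bound follows from the weaker constant rank of the subspace component condition (CRSC) of Andreani et al.\ \cite{AHSS12}, which tests only one family of gradients.

Andreani et al.\ \cite{AHMRS23} carried CRCQ over to second-order cone and semidefinite programs. They reduce the cone at the reference point, impose a rank condition for each face of the reduced cone, and add a closedness requirement. In \cite{AHMR}, this definition was extended to reducible cones, and a conic CRSC was obtained by keeping one minimal face. These conditions were introduced as sufficient conditions for the existence of multipliers and, in the case of CRCQ, for strong second-order necessary conditions.

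Error bounds have also been studied without rank conditions. For finitely many differentiable convex inequalities, Li \cite{Li97} showed that MSCQ holds at all feasible points exactly when Abadie's condition does. Louren\c{c}o \cite{L21} introduced amenable cones and used facial reduction to derive error bounds, in general not Lipschitz, for affine constraints over them. Pataki \cite{P07,P17} characterized closedness of linear images and uniform strong duality for nice cones. Recently, Zheng and Ding \cite{ZD26} characterized a joint error bound for the complementarity system of a nonlinear semidefinite program, a property that neither implies nor follows from MSCQ.

The work closest to ours is that of Chieu, Trang and Yen \cite{CTY26}. Their main result \cite[Theorem 5.1]{CTY26} states that CRCQ is both necessary and sufficient for MSCQ when the constraint is affine and the cone is a single second-order cone. They name the extension to semidefinite and reducible cones as the first problem for further study. There are two questions here. For which cones does the equivalence hold as stated? For the other cones, is there a constant rank condition that does characterize MSCQ?

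This paper addresses both. We first show that the equivalence already fails for one second-order cone constraint together with one linear inequality, and we identify the geometric obstruction. We then keep only one face, as in CRSC, and test the rank only on a set defined from the linearization. The resulting condition is equivalent to MSCQ for every $C^1$ convex constraint over every amenable cone (Theorem~\ref{main1}). The mapping need not be affine and the cone need not be reducible. Finally, among proper reducible cones with exposed extreme rays, we prove that the original equivalence can hold only for polyhedral cones, smooth cones and cones of dimension three, and that it does hold for these with suitable reductions (Theorem~\ref{main2}). Each of the two theorems contains \cite[Theorem 5.1]{CTY26}.

Section 2 collects definitions and known facts. Section 3 studies the facial constant rank property for affine constraints. Section 4 characterizes MSCQ for convex constraints, and Section 5 classifies the cones for which CRCQ and MSCQ agree. Section 6 comments on the scope of the results.

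\section{Preliminaries}

All spaces are Euclidean, $A^*$ is the adjoint of a linear mapping $A$, and $\B_\varepsilon(x)$ is a closed ball. The polar of a set $D$ is $D^*:=\{z\mid \la z,y\ra\le0\ \text{for all } y\in D\}$. We write $T_D(y)$ and $N_D(y)$ for the tangent and normal cones, and $\lin D:=D\cap(-D)$ for a convex cone $D$.

Let $\K\subset\R^m$ be a closed convex cone. The notation $F\unlhd\K$ means that $F$ is a nonempty face of $\K$; then $F=\K\cap\spn F$. The smallest face containing $y\in\K$ is $F_{\min}(y)$, and $y\in\ri F_{\min}(y)$. We have $N_\K(y)=\K^*\cap y^\perp$, and we put
\[
\nu(y):=\dim N_\K(y).
\]
The cone is {\it proper} if it is pointed and has nonempty interior. A proper cone is {\it smooth} if $\nu(y)=1$ at every nonzero boundary point. We shall use the elementary inequality
\begin{equation}\label{polar}
\la\lambda,y\ra\le\|\lambda\|\dist(y,\K)\qquad(\lambda\in\K^*,\ y\in\R^m).
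\end{equation}

Consider the constraint
\begin{equation}\label{con}
g(x)\in\K,
\end{equation}
where $g:U\to\R^m$ is $C^1$ on an open convex set $U\subset\R^n$. Throughout, $\Omega:=g^{-1}(\K)$, $\bar x\in\Omega$, $\bar y:=g(\bar x)$ and $A:=\nabla g(\bar x)$. For $x\in\Omega$, let
\[
L(x):=\{d\mid\nabla g(x)d\in T_\K(g(x))\},\qquad H(x):=\nabla g(x)^*[N_\K(g(x))].
\]
Then $T_\Omega(x)\subset L(x)$, and $L(x)^*$ is the closure of $H(x)$. We say that {\it MSCQ} holds at $\bar x$ if, for some $\kappa>0$,
\[
\dist(x,\Omega)\le\kappa\dist(g(x),\K)\quad\text{for all $x$ near $\bar x$}.
\]

\begin{Fact}\label{fact}
\begin{itemize}
\item[$(i)$] If MSCQ holds at $\bar x$, then $T_\Omega(x)=L(x)$ and $N_\Omega(x)=H(x)$ for all $x\in\Omega$ near $\bar x$. In particular, $H(\bar x)$ is closed. See \cite{HJO02} and \cite[Section 2]{CTY26}.
\item[$(ii)$] If $\bar y+Ad\in\inte\K$ for some $d$, then MSCQ holds at $\bar x$ \cite[Theorem 2.87]{BS00}.
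\item[$(iii)$] If $g$ is affine and $\K$ is polyhedral, then MSCQ holds at $\bar x$ \cite{H52}.
\end{itemize}
\end{Fact}

An affine constraint satisfying the hypothesis of $(ii)$ is called {\it strictly feasible}. This is the case exactly when $\im A$ meets $\inte T_\K(\bar y)$.

Following \cite{L21}, the cone $\K$ is {\it amenable} if for each $F\unlhd\K$ there is $\gamma>0$ such that
\begin{equation}\label{amen}
\dist(y,F)\le\gamma\dist(y,\K)\quad\text{for all }y\in\spn F.
\end{equation}
Polyhedral, strictly convex and symmetric cones are amenable, as are finite products of amenable cones \cite[Propositions 9, 11 and 33]{L21}. So are all hyperbolicity cones \cite{LRS24}. Let $P$ be the orthogonal projection onto $\spn F$. Applying Fact~\ref{fact}$(i)$ to the inclusion $\spn F\to\R^m$ at the origin, we obtain from \eqref{amen} that
\begin{equation}\label{nice}
P[\K^*]=F^*\cap\spn F.
\end{equation}
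Cones satisfying \eqref{nice} for all faces are called {\it nice}; compare \cite[Proposition 13]{L21}.

A {\it reduction} of $\K$ at $\bar y$ \cite[Definition 3.135]{BS00} consists of a pointed closed convex cone $\CC\subset\R^\ell$ and a $C^2$ mapping $\Xi$ from a neighborhood $\mathcal N$ of $\bar y$ to $\R^\ell$ such that $\Xi(\bar y)=0$, $\nabla\Xi(\bar y)$ is onto, and $\K\cap\mathcal N=\Xi^{-1}(\CC)$. The cone is {\it reducible} if it has a reduction at each of its points. We have $T_\K(\bar y)=\nabla\Xi(\bar y)^{-1}[\CC]$, and $N_\K(y)=\nabla\Xi(y)^*[\CC^*\cap\Xi(y)^\perp]$ for $y\in\K$ near $\bar y$. Since $\CC^*$ has nonempty interior, it follows that for such $y$,
\begin{equation}\label{nu}
\nu(y)\le\nu(\bar y)=\ell,\quad\text{with equality if and only if }\Xi(y)=0.
\end{equation}

Put $\GG:=\Xi\circ g$. The reduced constraint $\GG(x)\in\CC$ has the same sets $L(\bar x)$ and $H(\bar x)$ as \eqref{con}. Since $\Xi$ is a submersion, $\dist(y,\K)$ and $\dist(\Xi(y),\CC)$ are comparable near $\bar y$, so MSCQ is the same for both constraints. The following notions are from \cite{AHMRS23} and \cite[Definitions 3.1 and 3.2]{AHMR}. They refer to a given reduction.
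\begin{itemize}
\item The {\it facial constant rank (FCR) property} holds at $\bar x$ if there is a neighborhood of $\bar x$ on which $\dim\nabla\GG(x)^*[E^\perp]$ is constant for each $E\unlhd\CC$.
\item {\it CRCQ} holds at $\bar x$ if the FCR property holds and $H(\bar x)$ is closed.
\item {\it CRSC} holds at $\bar x$ if $H(\bar x)$ is closed and $\dim\nabla\GG(x)^*[F_0^\perp]$ is constant near $\bar x$, where $F_0$ is the smallest face of $\CC$ containing $\nabla\GG(\bar x)[L(\bar x)]$.
\end{itemize}

By a {\it standard cone} we mean a finite product whose factors are $\{0\}$, $\R_+$, second-order cones $\Q_k:=\{(y_0,y_r)\in\R\times\R^{k-1}\mid y_0\ge\|y_r\|\}$ with $k\ge3$, or positive semidefinite cones $\mathbb S^k_+$ with $k\ge2$. Its {\it standard reduction} at $\bar y$ acts on each block as follows.
\begin{itemize}
\item A block in which $\bar y$ is interior is dropped. A block in which $\bar y$ is zero is kept unchanged.
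\item At a nonzero boundary point of $\Q_k$, the block is replaced by $y_0-\|y_r\|\in\R_+$.
\item At a nonzero boundary point of $\mathbb S^k_+$, written in an orthonormal basis as ${\rm diag}(D,0)$ with $D\succ0$, the block is replaced by the Schur complement $Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}\succeq0$.
\end{itemize}
For $\K=\Q_m$ this is the reduction used in \cite{CTY26}.

\section{The Facial Constant Rank Property for Affine Conic Constraints}

In this section $\K$ is proper and $g$ is affine. For $\K=\Q_m$, strict feasibility implies the FCR property by \cite[Theorem 5.1]{CTY26}. One additional linear inequality destroys this implication.

\begin{Counterexample}\label{ce}
Let $\K=\Q_3\times\R_+$, $g(x)=\big((1,x_1,x_2),\,1-x_1\big)$ and $\bar x=(1,0)$. Since $g(0)\in\inte\K$, MSCQ holds at $\bar x$. The standard reduction gives $\GG(x)=(1-\|x\|,\,1-x_1)$. Its Jacobian has rank one at $\bar x$ and rank two whenever $x_2\ne0$. Hence the FCR property fails for the face $\{0\}$.
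\end{Counterexample}

One might hope to avoid this by choosing another reduction. Call a reduction at $\bar y$ {\it compatible} if every strictly feasible affine constraint with $g(\bar x)=\bar y$, in any number of variables, has the FCR property at $\bar x$. We shall see that few cones have a compatible reduction at every point. The reason is that the rank condition forces certain manifolds to be flat.

\begin{Lemma}\label{flat}
Let $(\Xi,\CC)$ be a reduction at $\bar y$, and let $E\unlhd\CC$ satisfy $\dim E\le\ell-2$. Put
\[
M:=\Xi^{-1}(\spn E),\qquad Z:=\nabla\Xi(\bar y)^{-1}[\spn E].
\]
There are $w_1,w_2\in\inte T_\K(\bar y)$ that are linearly independent modulo $Z$. For any such pair, the constraints given by
\[
g_i:Z+\R w_i\to\R^m,\qquad g_i(x):=\bar y+x\qquad(i=1,2)
\]
are strictly feasible. If $g_i$ has the FCR property at $0$, then $M\subset\bar y+Z+\R w_i$ near $\bar y$. If both of these inclusions hold, then $M=\bar y+Z$ near $\bar y$.
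\end{Lemma}

\begin{proof}
The vectors exist because $\inte T_\K(\bar y)\neq\emptyset$ and $Z$ has codimension $\ell-\dim E\ge2$. Strict feasibility follows from $w_i\in\inte T_\K(\bar y)$.

Let $\Pi$ be the orthogonal projection onto $E^\perp$. Near $\bar y$, the set $M$ is the zero set of the submersion $\Pi\circ\Xi$ into $E^\perp$. It is therefore a manifold of dimension $\dim Z$.

The rank of $\Pi\circ\Xi\circ g_i$ at $x$ equals $\dim\nabla(\Xi\circ g_i)(x)^*[E^\perp]$. At $x=0$ the derivative has kernel $Z$, so the rank is one. Under the FCR property it is one near $0$. By the constant rank theorem, $M\cap(\bar y+Z+\R w_i)$ is then a manifold of dimension $\dim Z$ near $\bar y$. A submanifold of $M$ of full dimension is open in $M$, and this gives the inclusion.

Since $(Z+\R w_1)\cap(Z+\R w_2)=Z$, the two inclusions give $M\subset\bar y+Z$ near $\bar y$. The dimensions agree, so the two sets coincide near $\bar y$.
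\end{proof}

\begin{Proposition}\label{local}
Suppose that $\K$ has a compatible reduction at $\bar y$.
\begin{itemize}
\item[$(i)$] If $\nu(\bar y)\ge2$, then $\dim F_{\min}(\bar y)=m-\nu(\bar y)$.
\item[$(ii)$] If $\nu(\bar y)\ge3$, then $T_\K(\bar y)=\R_+(\K-\bar y)$.
\end{itemize}
\end{Proposition}

\begin{proof}
$(i)$ Apply Lemma~\ref{flat} with $E=\{0\}$. Here $Z=\ker\nabla\Xi(\bar y)=\lin T_\K(\bar y)$ has dimension $m-\nu(\bar y)$, and $M\subset\K$. Thus $\bar y\pm z\in\K$ for all small $z\in Z$, which gives $Z\subset\spn F_{\min}(\bar y)$. The reverse inclusion holds because $\bar y\in\ri F_{\min}(\bar y)$.

$(ii)$ The convex cone $\R_+(\K-\bar y)$ lies in $T_\K(\bar y)$, and it contains $\ker\nabla\Xi(\bar y)$ by the proof of $(i)$. Let $w$ be such that $u:=\nabla\Xi(\bar y)w$ generates an extreme ray $E$ of $\CC$. As $\ell\ge3$, Lemma~\ref{flat} applies to $E$ and gives $\Xi(\bar y+tw)\in\R u$ for small $t$. Since $\Xi(\bar y+tw)=tu+o(t)$, this point lies in $E$ for small $t>0$. Hence $w\in\R_+(\K-\bar y)$. The cone $\CC$ is generated by its extreme rays, so these vectors $w$ and the kernel generate $T_\K(\bar y)$.
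\end{proof}

These local restrictions have the following global consequence.

\begin{Theorem}\label{rigid}
Let $\K\subset\R^m$ be a proper cone whose extreme rays are exposed, and let $m\ge4$. If $\K$ has a compatible reduction at every nonzero point, then $\K$ is smooth or polyhedral.
\end{Theorem}

\begin{proof}
Assume that $\K$ is not smooth. Choose $e$ with $\la e,y\ra>0$ on $\K\setminus\{0\}$, and consider the compact base $B:=\{y\in\K\mid\la e,y\ra=1\}$. We have $\nu\le m-1$ on $B$. Put
\[
\mathcal V:=\{v\in B\mid\nu(v)=m-1\}.
\]
We show that $\mathcal V$ is finite and that $B$ is its convex hull.

{\it Step 1: Every extreme point $v$ of $B$ with $\nu(v)\ge2$ lies in $\mathcal V$, and $\mathcal V\ne\emptyset$.} The first claim is Proposition~\ref{local}$(i)$, because $F_{\min}(v)=\R_+v$. Since $\K$ is not smooth, some $y\in B$ has $\nu(y)\ge2$. Write $y$ as a convex combination, with positive weights, of extreme points of $B$. Each of these points $v$ satisfies $N_\K(v)\supset N_\K(y)$, and hence lies in $\mathcal V$.

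{\it Step 2: $\mathcal V$ is finite.} Otherwise, distinct points $v_k\in\mathcal V$ converge to some $v\in B$. Let $\Xi$ be a reduction at $v$. By \eqref{nu}, $\nu(v)=m-1$ and $\Xi(v_k)=0$ for large $k$. Near $v$, the set $\Xi^{-1}(0)$ is a one-dimensional manifold. By \eqref{nu} again, it contains $tv$ for $t$ near $1$, so it coincides with $\R_+v$ near $v$. Thus $v_k=v$ for large $k$, a contradiction.

{\it Step 3: For $v\in\mathcal V$, the cone $D_v:=\R_+(B-v)$ is generated by $\mathcal V-v$.} Since $\nu(v)=m-1\ge3$, Proposition~\ref{local}$(ii)$ gives $D_v=T_\K(v)\cap e^\perp$. This cone is closed, and it is pointed because $\lin T_\K(v)=\R v$. Hence it is generated by its extreme rays.

Let $R$ be one of them. As $v+R$ is a face of $v+D_v\supset B$, the set $B\cap(v+R)$ is a face of $B$. By the definition of $D_v$, it is a segment $[v,v']$ with $v'\ne v$. In particular, $v'$ is an extreme point of $B$. The segment is a proper face of $B$, so some nonzero $\lambda\in\K^*$ vanishes at both $v$ and $v'$. Since the ray $\R_+v'$ is exposed, some $\lambda'\in\K^*$ vanishes at $v'$ but not at $v$. These are linearly independent elements of $N_\K(v')$. By Step 1, $v'\in\mathcal V$, and $R=\R_+(v'-v)$.

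{\it Step 4.} Given $c\in\R^m$, let $v$ maximize $\la c,\cdot\ra$ over $\mathcal V$. By Step 3, $\la c,\cdot\ra\le0$ on $D_v$, so $v$ is also a maximizer over $B$. Thus $B$ and the convex hull of $\mathcal V$ have the same support function. They coincide, and $\K$ is polyhedral.
\end{proof}

\section{Characterization of MSCQ for Convex Conic Constraints}

Section 3 shows that CRCQ must in general be weakened before it can characterize MSCQ. In this section $\K$ is a closed convex cone, not necessarily proper or reducible. We assume that $g$ is $C^1$ and {\it $\K$-concave}, meaning that $\la\lambda,g(\cdot)\ra$ is convex on $U$ for every $\lambda\in\K^*$. This is the usual convexity assumption for \eqref{con}. It makes $\Omega$ convex, and every affine mapping satisfies it.

From the linearization at $\bar x$, define
\[
V:=\spn L(\bar x),\qquad \Lambda:=\{\lambda\in N_\K(\bar y)\mid A^*\lambda\in V^\perp\},\qquad F:=\K\cap\Lambda^\perp.
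\]
Then $F\unlhd\K$, $\bar y\in F$ and $\Lambda\subset F^\perp$. Let $P$ be the orthogonal projection onto $\spn F$, and put
\[
S:=\{x\in U\cap(\bar x+V)\mid Pg(x)\in F\},\qquad r:=n-\dim V.
\]

\begin{Definition}\label{def}
The {\it restricted CRCQ} holds at $\bar x$ if $H(\bar x)$ is closed and
\[
\dim\nabla g(x)^*[F^\perp]=r\quad\text{for all $x\in S$ near $\bar x$}.
\]
\end{Definition}

No reduction appears in this definition. Corollary~\ref{std} below shows that, for the reduced constraint of a standard cone, it is CRCQ tested on one face and on the set $S$ only. We need two lemmas.

\begin{Lemma}\label{basic}
\begin{itemize}
\item[$(i)$] We have $g(\Omega)\subset F$ and $\Omega\subset S$.
\item[$(ii)$] If $H(\bar x)$ is closed, then $A^*[\Lambda]=V^\perp$, and there is $c>0$ such that
\begin{equation}\label{toV}
\dist(x,\bar x+V)\le c\dist(g(x),\K)\quad\text{for all }x\in U.
\end{equation}
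\end{itemize}
\end{Lemma}

\begin{proof}
For $\lambda\in\Lambda$, convexity and $\la\lambda,\bar y\ra=0$ give
\begin{equation}\label{sub}
\la\lambda,g(x)\ra\ge\la A^*\lambda,x-\bar x\ra\quad\text{for all }x\in U.
\end{equation}

$(i)$ If $x\in\Omega$, then $x-\bar x\in T_\Omega(\bar x)\subset V$. The right side of \eqref{sub} is then zero and the left side is nonpositive. Hence $g(x)\in\K\cap\Lambda^\perp=F$, and $x\in S$.

$(ii)$ We have $V^\perp\subset L(\bar x)^*=H(\bar x)$, so $A^*[\Lambda]=V^\perp$. Choose finitely many elements of $\Lambda$ whose images under $A^*$ are the vectors of an orthonormal basis of $V^\perp$ and their negatives. Applying \eqref{sub} and \eqref{polar} to them gives \eqref{toV}.
\end{proof}

\begin{Lemma}\label{star}
Let $\K$ be amenable and $A[V]\subset\spn F$.
\begin{itemize}
\item[$(i)$] There is $d\in V$ with $\bar y+Ad\in\ri F$.
\item[$(ii)$] For every $\varepsilon>0$ with $\B_\varepsilon(\bar x)\subset U$, there are $\delta\in(0,\varepsilon)$ and $x^\circ\in\B_\varepsilon(\bar x)\cap(\bar x+V)$ such that
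\[
Pg\big(x+t(x^\circ-x)\big)\in\ri F\quad\text{for all }x\in S\cap\B_\delta(\bar x),\ t\in(0,1].
\]
\end{itemize}
\end{Lemma}

\begin{proof}
$(i)$ Suppose that the affine subspace $\bar y+A[V]$ of $\spn F$ misses $\ri F$. Separation in $\spn F$ gives a nonzero $\mu\in F^*\cap\spn F$ with $\la\mu,\bar y+Ad\ra\ge0$ for all $d\in V$. Thus $\mu$ is orthogonal to $\bar y$ and to $A[V]$. By \eqref{nice}, $\mu=P\lambda$ for some $\lambda\in\K^*$. Since $\bar y$ and $A[V]$ lie in $\spn F$, the vector $\lambda$ is orthogonal to them as well. So $\lambda\in\Lambda\subset F^\perp$ and $\mu=0$, a contradiction.

$(ii)$ For small $\tau\in(0,1)$, put $x^\circ:=\bar x+\tau d$ and $\delta:=\tau^2$. Let $x\in S\cap\B_\delta(\bar x)$ and $t\in(0,1]$. Then $\|(x^\circ-x)/\tau-d\|\le\tau$. Integrating $P\nabla g$ along the segment and using $PAd=Ad$, we get
\[
Pg\big(x+t(x^\circ-x)\big)=Pg(x)+t\tau(Ad+\eta)=(1-t\tau)Pg(x)+t\tau\big(Pg(x)+Ad+\eta\big),
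\]
where $\eta\in\spn F$ tends to zero as $\tau\downarrow0$, uniformly in $x$ and $t$. Hence $Pg(x)+Ad+\eta$ tends uniformly to $\bar y+Ad$, and it lies in $\ri F$ once $\tau$ is small. Since $Pg(x)\in F$, the convex combination lies in $\ri F$.
\end{proof}

We can now prove the first main result.

\begin{Theorem}\label{main1}
Let $\K$ be an amenable closed convex cone, let $g$ be $C^1$ and $\K$-concave, and let $\bar x\in\Omega$. The following are equivalent:
\begin{itemize}
\item[$(i)$] MSCQ holds at $\bar x$;
\item[$(ii)$] the restricted CRCQ holds at $\bar x$;
\item[$(iii)$] $H(\bar x)$ is closed, $A[V]\subset\spn F$, and $\Omega$ coincides with $S$ near $\bar x$.
\end{itemize}
\end{Theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. By Fact~\ref{fact}$(i)$, $H(\bar x)$ is closed, and $T_\Omega(z)=L(z)$ for all $z\in\Omega$ in some ball $\B_\varepsilon(\bar x)\subset U$. Since $\Omega$ is convex, its affine hull is $\bar x+V$. Thus $\Omega-z$ spans $V$ for each $z\in\Omega$. Differentiating the inclusion $g(\Omega)\subset F$ along segments of $\Omega$, we obtain
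\begin{equation}\label{tang}
\nabla g(z)[V]\subset\spn F,\quad\text{that is,}\quad\nabla g(z)^*[F^\perp]\subset V^\perp\qquad(z\in\Omega).
\end{equation}
At $\bar x$ the last inclusion is an equality by Lemma~\ref{basic}$(ii)$. Rank is lower semicontinuous, so $\dim\nabla g(z)^*[F^\perp]=r$ for all $z\in\Omega$ near $\bar x$. It remains to show that $S\subset\Omega$ near $\bar x$.

Suppose that $z\in\Omega\cap\B_\varepsilon(\bar x)$ and $Pg(z)\in\ri F$. Then $g(z)=Pg(z)\in\ri F$, so $\spn F\subset T_\K(g(z))$. By \eqref{tang}, $V\subset L(z)=T_\Omega(z)$, and therefore $z\in\ri\Omega$.

Take $\delta$ and $x^\circ$ from Lemma~\ref{star}$(ii)$. For $x\in S\cap\B_\delta(\bar x)$, let
\[
I_x:=\{t\in(0,1]\mid x+t(x^\circ-x)\in\Omega\}.
\]
This set is closed in $(0,1]$, and it is open in $(0,1]$ by the preceding paragraph. So it is either empty or all of $(0,1]$. It is nonempty for $x\in\ri\Omega\cap\B_\delta(\bar x)$, and such points exist. Hence $x^\circ\in\Omega$. It follows that $1\in I_x$, and thus $I_x=(0,1]$, for every $x\in S\cap\B_\delta(\bar x)$. Letting $t\downarrow0$ gives $x\in\Omega$.

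\medskip
$(ii)\Rightarrow(iii)$. We first show that
\begin{equation}\label{same}
\nabla g(x)^*[F^\perp]=V^\perp\quad\text{for all $x\in S$ near $\bar x$}.
\end{equation}
This is clear if $r=0$. Otherwise, use Lemma~\ref{basic}$(ii)$ to choose $\lambda_0,\dots,\lambda_r\in\Lambda$ such that the vectors $v_i:=A^*\lambda_i$ sum to zero and $v_1,\dots,v_r$ form a basis of $V^\perp$. The functions $h_i:=\la\lambda_i,g(\cdot)\ra$ are convex and vanish at $\bar x$.

Fix $x\in S$ near $\bar x$. All the gradients $\nabla h_i(x)$ lie in the $r$-dimensional space $\nabla g(x)^*[F^\perp]$. Those with $i\ge1$ are linearly independent, so they form a basis of it. Hence
\[
\nabla h_0(x)+\sum_{i=1}^r\alpha_i\nabla h_i(x)=0
\]
with unique coefficients $\alpha_i$. These tend to $1$ as $x\to\bar x$, so we may assume that they are positive. The point $x$ then minimizes the convex function $h_0+\sum_i\alpha_ih_i$ on $U$, and comparison with $\bar x$ gives $h_0(x)+\sum_i\alpha_ih_i(x)\le0$. On the other hand, \eqref{sub} and $x-\bar x\in V$ give $h_i(x)\ge0$ for all $i$. Therefore $h_i(x)=0$ for all $i$.

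The function $h_i-\la v_i,\cdot-\bar x\ra$ is nonnegative on $U$ by \eqref{sub}, and it vanishes at $x$. So $\nabla h_i(x)=v_i$, which proves \eqref{same}.

Let \eqref{same} hold on $S\cap\B_\varepsilon(\bar x)$, where $\B_\varepsilon(\bar x)\subset U$. Then $(I-P)\nabla g(x)$ vanishes on $V$ at all these points. In particular, $A[V]\subset\spn F$. Take $\delta$ and $x^\circ$ from Lemma~\ref{star}$(ii)$. For $x\in S\cap\B_\delta(\bar x)$, the segment $[x,x^\circ]$ lies in $S\cap\B_\varepsilon(\bar x)$, so $(I-P)g$ is constant on it. The same holds for $[\bar x,x^\circ]$. Hence
\[
(I-P)g(x)=(I-P)g(x^\circ)=(I-P)\bar y=0.
\]
Thus $g(x)=Pg(x)\in F$ and $x\in\Omega$. Together with Lemma~\ref{basic}$(i)$, this gives $(iii)$.

\medskip
$(iii)\Rightarrow(i)$. Regard $Pg$ as a mapping from $U\cap(\bar x+V)$ into $\spn F$. By Lemma~\ref{star}$(i)$ and Fact~\ref{fact}$(ii)$, there is $\kappa>0$ with
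\[
\dist(z,S)\le\kappa\dist(Pg(z),F)\quad\text{for all $z\in\bar x+V$ near $\bar x$}.
\]
For such $z$, let $z'$ be a nearest point of $S$. Since $\|z'-\bar x\|\le2\|z-\bar x\|$, we may assume that $z'\in\Omega$, and then $(I-P)g(z')=0$. By \eqref{amen},
\[
\|z-z'\|\le\kappa\gamma\dist(Pg(z),\K)\le\kappa\gamma\dist(g(z),\K)+\kappa\gamma\big\|(I-P)\big(g(z)-g(z')\big)\big\|.
\]
We have $(I-P)A(z-z')=0$, and $\nabla g$ is continuous. So the last term is at most $\frac12\|z-z'\|$ for $z$ close to $\bar x$. Consequently,
\begin{equation}\label{inV}
\dist(z,\Omega)\le2\kappa\gamma\dist(g(z),\K)\quad\text{for all $z\in\bar x+V$ near $\bar x$}.
\end{equation}
Now let $x$ be any point near $\bar x$, let $z$ be its projection onto $\bar x+V$, and let $\beta$ be a local Lipschitz constant of $g$. By \eqref{inV} and \eqref{toV},
\[
\dist(x,\Omega)\le\|x-z\|+2\kappa\gamma\big(\dist(g(x),\K)+\beta\|x-z\|\big)\le\big(c+2\kappa\gamma(1+\beta c)\big)\dist(g(x),\K).\qedhere
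\]
\end{proof}

\begin{Remark}
The use of a positive linear dependence that persists under constant rank comes from the study of CRSC in nonlinear programming \cite{AHSS12}. Condition $(iii)$ is a conic analogue of a known criterion for smooth equations: an error bound holds exactly when the equations projected onto the range of the Jacobian have locally the same solutions. See \cite{BI13} and \cite[Lemma 3.4]{ZD26}.
\end{Remark}

\begin{Remark}\label{sharp}
Among nice cones, amenability is necessary for Theorem~\ref{main1}, even for linear $g$. Let $\K$ be nice, let $E\unlhd\K$, and let $g$ be the inclusion $\spn E\to\R^m$, with $\bar x=0$. Then $H(0)$ is closed by \eqref{nice}. Also $L(0)=E$, $r=0$ and $F\supset E$, so the restricted CRCQ holds. By homogeneity, MSCQ at $0$ is exactly inequality \eqref{amen} for $E$. Nice cones that are not amenable exist \cite{LRS22}.

Concavity cannot be omitted either. The constraint $x^2\in\R_+$ satisfies MSCQ at $0$, but not the restricted CRCQ.
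\end{Remark}

For standard cones, the theorem can be stated in the same terms as CRCQ.

\begin{Corollary}\label{std}
Let $\K$ be a standard cone with its standard reduction at $\bar y$, and let $g$ be $C^1$ and $\K$-concave. Let $F_0$ be the smallest face of $\CC$ containing $\nabla\GG(\bar x)[L(\bar x)]$, let $P_0$ be the orthogonal projection onto $\spn F_0$, and put $S_0:=\{x\in\bar x+V\mid P_0\GG(x)\in F_0\}$. Then MSCQ holds at $\bar x$ if and only if $H(\bar x)$ is closed and $\dim\nabla\GG(x)^*[F_0^\perp]$ is constant for $x\in S_0$ near $\bar x$.
\end{Corollary}

\begin{proof}
The cone $\CC$ is again standard, so it is amenable. We check blockwise that $\GG$ is $\CC$-concave near $\bar x$. This is clear for unchanged blocks. For the others, we have
\[
\|y_r\|-y_0=\max_{\|u\|=1}\la(-1,u),y\ra,\qquad
-\big\la v,(Y_{22}-Y_{21}Y_{11}^{-1}Y_{12})v\big\ra=\max_{w}\big\la-(w,v)(w,v)^*,Y\big\ra
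\]
whenever $Y_{11}\succ0$. The elements $(-1,u)$ and $-(w,v)(w,v)^*$ belong to the polar cone of the block. After composition with $g$, both expressions are therefore maxima of convex functions. The matrices $-vv^*$ generate the polar of a semidefinite cone, so $\GG$ is $\CC$-concave.

Apply Theorem~\ref{main1} to the constraint $\GG(x)\in\CC$, and let $A$, $\Lambda$, $F$ and $S$ now refer to this constraint. Since $\GG(\bar x)=0$, the set $A[L(\bar x)]$ lies in $\CC$. It is orthogonal to $\Lambda$, so it lies in $F$, and hence $A[V]\subset\spn F$. Lemma~\ref{star}$(i)$ gives $d$ with $Ad\in\ri F$, and this $d$ belongs to $L(\bar x)$. Thus $F=F_0$, and $S=S_0$ near $\bar x$. If $H(\bar x)$ is closed, Lemma~\ref{basic}$(ii)$ and $A[V]\subset\spn F$ give $A^*[F^\perp]=V^\perp$. So the dimension at $\bar x$ is automatically $r$.
\end{proof}

Corollary~\ref{std} contains \cite[Theorem 5.1]{CTY26}. Indeed, let $\K=\Q_m$ and let $g$ be affine. All the ranks are automatically constant unless $\bar y$ is a nonzero boundary point and $\nabla\GG(\bar x)=0$. In that case $\CC=\R_+$, $F_0=\{0\}$ and $S_0$ is a neighborhood of $\bar x$, so the condition is CRCQ.

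Counterexample~\ref{ce} shows that in general the other faces must be discarded. The next example, built from \cite[Counterexample 3.1]{CTY26}, shows that the points outside $S_0$ must be discarded too.

\begin{Example}
Let $\K=\Q_3\times\R^2_+$, $g(x)=\big((x_1,x_1,x_2),\,x_2,\,-x_2\big)$ and $\bar x=(1,0)$. Then $\GG(x)=(x_1-\|x\|,x_2,-x_2)$ and $F_0=\{0\}$, and $S_0$ is locally the line $x_2=0$. Near $\bar x$, the Jacobian of $\GG$ has rank one on this line and rank two off it. The cone $H(\bar x)$ is polyhedral. So MSCQ holds by Corollary~\ref{std}, while CRSC fails.
\end{Example}

For analytic data the criterion simplifies, and it does not depend on the feasible point.

\begin{Corollary}\label{anal}
In the setting of Theorem~\ref{main1}, let $g$ be real analytic. Then MSCQ holds at $\bar x$ if and only if $H(\bar x)$ is closed and $g\big(U\cap(\bar x+V)\big)\subset\spn F$. In that case MSCQ holds at every point of $\Omega$. For affine $g$, the criterion says that $H(\bar x)$ is closed and $A[V]\subset\spn F$.
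\end{Corollary}

\begin{proof}
Under MSCQ, $\Omega$ has nonempty interior in $\bar x+V$. The analytic mapping $(I-P)g$ vanishes on $\Omega$, and hence on the connected set $U\cap(\bar x+V)$. Conversely, the stated conditions give Theorem~\ref{main1}$(iii)$ with $S=\Omega$.

Assume these conditions and let $\hat x\in\Omega$. Lemma~\ref{star}$(ii)$ provides $x^\circ\in\Omega$ with $g(x^\circ)\in\ri F$. By concavity,
\[
g(\hat x)+\nabla g(\hat x)(x^\circ-\hat x)\in g(x^\circ)+(\K\cap\spn F)\subset\ri F.
\]
Apply Fact~\ref{fact}$(ii)$ to $g:U\cap(\bar x+V)\to\spn F$ at $\hat x$, and then use \eqref{amen}. This gives an estimate of the form \eqref{inV} near $\hat x$. Since \eqref{toV} holds on all of $U$, the last step in the proof of Theorem~\ref{main1} gives MSCQ at $\hat x$.
\end{proof}

The affine case is an error bound counterpart of Pataki's criteria \cite{P07,P17}. Passing to a face and then using \eqref{amen} is the method of \cite{L21}.

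\section{The Equivalence of CRCQ and MSCQ for Affine Conic Constraints}

We return to the unrestricted CRCQ, with $\K$ proper and $g$ affine. Call a reduction at $\bar y$ {\it exact} if CRCQ and MSCQ at $\bar x$ are equivalent for every affine $g$ with $g(\bar x)=\bar y$, in any number of variables. In this language, \cite[Theorem 5.1]{CTY26} says that the standard reductions of $\Q_m$ are exact. The next three lemmas supply exact reductions for other cones.

\begin{Lemma}\label{smooth}
If $\nu(\bar y)\le1$, then every reduction at $\bar y$ is exact.
\end{Lemma}

\begin{proof}
If $\nu(\bar y)=0$, then $\bar y\in\inte\K$ and both conditions hold. Let $\nu(\bar y)=1$. Changing the sign of $\Xi$ if necessary, we have $\CC=\R_+$ and $N_\K(\bar y)=\R_+\lambda$ with $\lambda:=-\nabla\Xi(\bar y)$. The set $H(\bar x)=\R_+A^*\lambda$ is closed. So CRCQ means that $\nabla\GG$ has constant rank near $\bar x$.

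{\it Case 1:} $A^*\lambda\ne0$. Then $\nabla\GG\ne0$ near $\bar x$ and the constraint is strictly feasible. Both conditions hold.

{\it Case 2:} $A^*\lambda=0$. Then $\la\lambda,g(x)\ra=0$ for all $x$. Hence $g(x)\notin\inte\K$, and $\GG\le0$ near $\bar x$. Since $\nabla\GG(\bar x)=0$, CRCQ holds exactly when $\GG$ vanishes near $\bar x$, that is, when $\bar x\in\inte\Omega$. This implies MSCQ. Conversely, MSCQ gives $T_\Omega(\bar x)=L(\bar x)=\R^n$, and so $\bar x\in\inte\Omega$ by convexity.
\end{proof}

\begin{Lemma}\label{vertex}
Suppose that $m=3$, or that $\nu(y)=1$ at all boundary points of $\K$ outside a single ray. Then the identity is an exact reduction at $\bar y=0$.
\end{Lemma}

\begin{proof}
The FCR property holds because $\GG=g$ is affine. By Fact~\ref{fact}$(i)$ and $(ii)$, it suffices to prove MSCQ when $H(\bar x)=A^*[\K^*]$ is closed and $\im A\cap\inte\K=\emptyset$. Put $D:=\K\cap\im A$ and $L:=L(\bar x)=A^{-1}[D]$. Then $\Omega=\bar x+L$ and $L^*=A^*[\K^*]$.

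We claim that $D$ is polyhedral. If $m=3$, this follows from $\dim D\le2$. Under the second hypothesis we show that $\dim D\le1$. Suppose not. Then $D$ has at least two extreme rays, and one of them is generated by a point $y=Ad$ with $\nu(y)=1$. Separating $\im A$ from $\inte\K$ gives a nonzero $\lambda\in\K^*$ with $A^*\lambda=0$. This vector lies in $N_\K(y)$, so $N_\K(y)\subset\R\lambda$. Since $y\notin\ri D$, we have $d\notin\inte L$. Hence some nonzero $v\in L^*$ satisfies $\la v,d\ra=0$. Write $v=A^*\mu$ with $\mu\in\K^*$. Then $\la\mu,y\ra=0$, so $\mu\in\R\lambda$ and $v=0$. This contradiction proves the claim.

Thus $L$ is polyhedral, and $L^*$ is generated by finitely many vectors $A^*\lambda_i$ with $\lambda_i\in\K^*$. Therefore $\Omega=\{x\mid\la\lambda_i,g(x)\ra\le0\text{ for all }i\}$. MSCQ follows from Fact~\ref{fact}$(iii)$ and \eqref{polar}.
\end{proof}

\begin{Lemma}\label{corner}
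Let $m=3$ and $\nu(\bar y)=2$. If $\K$ has a reduction at $\bar y$, then it has an exact one.
\end{Lemma}

\begin{proof}
Linear changes of coordinates affect neither condition. Choose coordinates $y=(y_0,y_1,y_2)$ in which $\bar y=(1,0,0)$ and $T_\K(\bar y)=\R\times\R^2_+$. Then $B:=\{u\mid(1,u)\in\K\}$ is a convex subset of $\R^2_+$. After composing the given reduction with a linear isomorphism, we may assume that its derivative at $\bar y$ is $y\mapsto(y_1,y_2)$, so that $\CC=\R^2_+$. The implicit function theorem gives $C^2$ functions $\theta_1,\theta_2$ with $\theta_i(0)=\theta_i'(0)=0$ such that, near the origin,
\begin{equation}\label{graph}
u\in B\iff\psi(u):=\big(u_1-\theta_1(u_2),\,u_2-\theta_2(u_1)\big)\in\R^2_+.
\end{equation}

For small $t>0$ we have $(\theta_1(t),t)\in B$, so $\theta_1(t)\ge0$. Moreover, $\theta_1(t)=0$ exactly when $(0,t)\in B$. By convexity, $\theta_1$ is either positive for all small $t>0$ or zero for all small $t>0$. In the second case we replace $\theta_1$ by the zero function. We treat $\theta_2$ in the same way.

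The equivalence \eqref{graph} survives these replacements. They change nothing on $\R^2_+$ near the origin. If a small $u\notin\R^2_+$ satisfied $\psi(u)\ge0$, then both of its coordinates would be negative, because $\theta_i(t)\ge0$ for small $t\ge0$. This would give $|u_1|\le|\theta_1(u_2)|\le|u_2|/2$ and likewise $|u_2|\le|u_1|/2$, which is impossible.

It follows that $\Xi(y):=\psi(y_1/y_0,y_2/y_0)$ is a reduction to $\R^2_+$. We show that it is exact. Write $g(x)=\big(g_0(x),A_r(x-\bar x)\big)$, so that $\nabla\GG(\bar x)=A_r$. The set $H(\bar x)$ is polyhedral. Hence CRCQ means that each subfamily of $\{\nabla\GG_1,\nabla\GG_2\}$ has constant rank near $\bar x$.

If $A_r=0$, then $\GG=0$. If $A_r$ has rank two, the gradients are independent near $\bar x$ and the constraint is strictly feasible. In these cases both conditions hold. It remains to treat $A_r=wc^*$ with $w\ne0$ and $c\ne0$. Then
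\[
\GG_i=p_i\circ s,\qquad s(x):=\frac{\la c,x-\bar x\ra}{g_0(x)},\qquad p_i(t):=\psi_i(tw),
\]
where $p_i(0)=0$, $p_i'(0)=w_i$ and $\nabla s(\bar x)=c\neq0$.

{\it Case 1: For each $i$, either $w_i\ne0$ or $p_i$ vanishes near $0$.} Near $\bar x$, each $\nabla\GG_i$ is identically zero or a nowhere vanishing multiple of $\nabla s$. So CRCQ holds. Each $\GG_i$ is zero or the product of $\pm\la c,x-\bar x\ra$ and a positive continuous function. So MSCQ holds by Fact~\ref{fact}$(iii)$.

{\it Case 2: For some $i$, $w_i=0$ and $p_i$ does not vanish identically near $0$.} By symmetry and rescaling, we may take $i=1$ and $w=(0,1)$. Then $p_1=-\theta_1$ and $p_2(t)=t$. By our choice of $\theta_1$, it is positive for small $t>0$. Thus $\nabla\GG_1(\bar x)=0$ while $\GG_1$ is not locally constant, and CRCQ fails. Near $\bar x$, the set $\Omega$ is the hyperplane $\bar x+c^\perp$, whereas $L(\bar x)=\{d\mid\la c,d\ra\ge0\}$. So MSCQ fails by Fact~\ref{fact}$(i)$.
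\end{proof}

Combining these lemmas with Theorem~\ref{rigid} gives the second main result.

\begin{Theorem}\label{main2}
Let $\K\subset\R^m$ be a proper reducible cone whose extreme rays are exposed. The following are equivalent:
\begin{itemize}
\item[$(i)$] $\K$ has an exact reduction at every point, that is, reductions can be chosen so that CRCQ and MSCQ are equivalent at every feasible point of every affine constraint;
\item[$(ii)$] $\K$ has a compatible reduction at every point;
\item[$(iii)$] $\K$ is polyhedral, or $\K$ is smooth, or $m=3$.
\end{itemize}
The implication $(iii)\Rightarrow(i)$ holds without the assumption on extreme rays. For smooth $\K$, one may take the identity at the origin and arbitrary reductions elsewhere.
\end{Theorem}

\begin{proof}
By Fact~\ref{fact}$(ii)$, an exact reduction is compatible, so $(i)$ implies $(ii)$. Closed convex cones of dimension at most two are polyhedral, so $(ii)$ implies $(iii)$ by Theorem~\ref{rigid}. Assume $(iii)$.

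{\it Case 1: $\K$ is polyhedral.} Near $\bar y$, the cone coincides with $\bar y+T_\K(\bar y)$. The orthogonal projection of $y-\bar y$ onto $(\lin T_\K(\bar y))^\perp$ is therefore a reduction. For it, $\GG$ is affine and $H(\bar x)$ is polyhedral, so CRCQ always holds. So does MSCQ, by Fact~\ref{fact}$(iii)$.

{\it Case 2: $\K$ is smooth.} Use Lemma~\ref{vertex} at the origin and Lemma~\ref{smooth} elsewhere.

{\it Case 3: $m=3$.} Use Lemma~\ref{vertex} at the origin. At any other point $\nu\le2$, and Lemma~\ref{smooth} or Lemma~\ref{corner} applies.
\end{proof}

For example, the equivalence holds for the $p$-order cones $\{(y_0,y_r)\mid y_0\ge\|y_r\|_p\}$ with $2\le p<\infty$. More generally, it holds for the cone over any convex body with $C^2$ boundary. The next example shows that the assumption on extreme rays is needed for $(i)\Rightarrow(iii)$.

\begin{Example}\label{cap}
Let $B\subset\R^3$ be a convex body that coincides with $\Q_3$ near the origin and whose boundary is $C^2$ elsewhere. Such a body is obtained by closing $\Q_3$ with a rounded cap. The cone $\K\subset\R^4$ generated by $\{1\}\times B$ is neither smooth nor polyhedral. Near a point $(t,0)$ with $t>0$, it coincides with $\R\times\Q_3$. The projection onto the second factor is an exact reduction there, by Lemma~\ref{vertex} for $\Q_3$. Lemmas~\ref{smooth} and \ref{vertex} give exact reductions at all other points.
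\end{Example}

For standard cones we can decide the question point by point.

\begin{Corollary}\label{prod}
Let $\K$ be a proper standard cone and $\bar y\in\K$.
\begin{itemize}
\item[$(i)$] If $\nu(\bar y)\le1$, or if every block of $\bar y$ is zero or interior, then the standard reduction at $\bar y$ is exact.
\item[$(ii)$] Otherwise, there is a strictly feasible affine constraint with $g(\bar x)=\bar y$ for which CRCQ fails at $\bar x$ under every reduction.
\end{itemize}
Consequently, the only proper standard cones with an exact reduction at every point are $\R^m_+$, $\Q_m$ and $\mathbb S^2_+$.
\end{Corollary}

\begin{proof}
$(i)$ The first case is Lemma~\ref{smooth}. In the second case $\GG$ is affine, so all ranks are constant. By Corollary~\ref{std}, both CRCQ and MSCQ reduce to the closedness of $H(\bar x)$.

$(ii)$ Here $\nu(\bar y)\ge2$, and some block of $\bar y$ is a nonzero boundary point. At such a point of $\Q_k$, the minimal face has dimension $1$ and the lineality space of the tangent cone has dimension $k-1\ge2$. At a matrix of rank $j$ in $\mathbb S^k_+$ with $0<j<k$, these dimensions are $j(j+1)/2$ and $j(j+1)/2+j(k-j)$. Hence $Z:=\lin T_\K(\bar y)$ is strictly larger than $\spn F_{\min}(\bar y)$.

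Apply Lemma~\ref{flat} with $E=\{0\}$. The constraints $g_1$ and $g_2$ can be chosen independently of the reduction. By \eqref{nu}, the set $M\subset\K$ is also independent of the reduction near $\bar y$. If each $g_i$ had the FCR property for some reduction, then $M=\bar y+Z$ near $\bar y$. This would give $Z\subset\spn F_{\min}(\bar y)$, a contradiction.

For the last statement, all points of the three listed cones fall under $(i)$. A matrix of rank one in $\mathbb S^k_+$ with $k\ge3$ falls under $(ii)$. In a product with several factors, not all equal to $\R_+$, so does a point with one nonzero boundary block and all other blocks zero.
\end{proof}

\section{Concluding Remarks}

The theorem of \cite{CTY26} extends in two ways. With CRCQ unchanged and suitable reductions, it holds for polyhedral, smooth and three-dimensional reducible cones, and for no other proper reducible cone with exposed extreme rays. In particular, it fails for semidefinite cones of order at least three and for products of two or more nonpolyhedral second-order cones. With the rank tested on one face and on the set $S$, it holds for all $C^1$ convex constraints over all amenable cones.

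We have not classified the cones with exact reductions when some extreme rays are not exposed, and Example~\ref{cap} shows that the list is then longer. Nor does Theorem~\ref{main1} cover cones that are not amenable, such as the exponential cone. Remark~\ref{sharp} shows that a characterization valid for all closed convex cones would need more than the restricted CRCQ.

\end{document}
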